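# Diffuse Means Low Rank: A Distribution-Free Law for the Spectrum of Symmetrized Gaussian Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Skyformer embeds attention in a symmetric Gaussian kernel matrix and relies on the fast decay of its eigenvalues. The usual decay bounds need a small dimension, small norms or a model of the data. We show that the decay can instead be read off the sizes of the entries. Call an entry *$b$-diffuse* if its square is at most $e^b$ times the value predicted by its row and column norms, and put $\beta=b+\log(1/\varepsilon)$. For every symmetric $n\times n$ Gaussian kernel matrix, in any dimension and at any bandwidth, the top
$$\exp\big(O(\beta\log(2+\beta^{-1}\log n))\big)$$
eigenvalues carry at least as large a share of the squared Frobenius norm as the $b$-diffuse entries do, up to $\varepsilon$. The exponent is optimal in the worst case, and a converse holds for each individual matrix. Hence rank $n^{o(1)}$ gives vanishing relative Frobenius error if and only if almost all of the squared mass is $o(\log n)$-diffuse. When diffuseness holds relative to the average entry, such an approximation can be computed from $n^{1+o(1)}$ entries. The law fails for asymmetric Gaussian attention and for general nonnegative positive semidefinite matrices.

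## 1 Introduction

Low-rank attention is useful only when the attention matrix has small numerical rank. Skyformer (Y. Chen et al., 2021) turned this into a question about kernels. It replaces softmax by a Gaussian kernel, places the score matrix in the corner of a symmetric kernel matrix, and applies the Nyström method to that lift. The number of landmarks is governed by the statistical dimension $d_{stat}$ of the lift. Its authors observed that classical estimates of $d_{stat}$ need not survive training, which moves the queries and keys, and left a non-asymptotic analysis open.

The underlying question is when the lift has low numerical rank if nothing is known about the tokens. Experiments suggest that low-rank methods work when attention is spread out and fail when it is peaked (B. Chen et al., 2021; Zhang et al., 2024). That peaks obstruct low rank is elementary. The other direction is false for general matrices, since a dense matrix can look random.

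We prove that for symmetric Gaussian kernel matrices, peaks are the only obstruction. The contributions are as follows.

(1) We bound the Frobenius tail of the spectrum from above and below by the mass on peaked entries (Theorem 2 and Proposition 3). The logarithms of the ranks in the two bounds differ by a factor $O(\log\log n)$. Nothing is assumed about the dimension, the norms, the bandwidth or the distribution of the points. The result also covers Laplace and rational quadratic kernels.

(2) We deduce that every such matrix is close in Frobenius norm to a low-rank matrix plus a sparse one, with sparsity weighted by squared row norms. We also deduce that symmetric, doubly stochastic Gaussian attention has approximations of rank $n^{o(1)}$ with vanishing average row error exactly when its average row entropy is $(1-o(1))\log n$. For matrices that are diffuse relative to their average entry, we give a sampling algorithm.

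(3) We show that the exponent is optimal and that symmetry is needed. An asymmetric Gaussian attention matrix in dimension $O(\log^2n)$ can be entirely $O(\log\log n)$-diffuse and still require rank $\Omega(\sqrt n)$.

For fixed $b$ and $\varepsilon$, the rank in (1) is polylogarithmic in the statistical dimension. Skyformer's theorem asks for at least $d_{stat}$ landmarks.

## 2 Related Work

Distribution-free bounds on kernel eigenvalues usually come from polynomial approximation and depend on the dimension and the radius of the data (Belkin, 2018; Altschuler et al., 2019). The same holds for the near-linear attention algorithms of Alman and Song (2023) and Schröder and Mackey (2026). The streaming bounds of J. Chen et al. (2026) are exponential in the squared radius when that radius is large. Sui et al. (2026) study the approximate rank of softmax attention through the geometry of the query–key interaction. In high dimension, the spectrum is understood under random models of the data (El Karoui, 2010).

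Another line of work uses density estimation for kernel linear algebra (Backurs et al., 2021; Shah et al., 2025). It approximates nonnegative matrix–vector products and the top eigenvalue, but does not bound the numerical rank. For unrestricted softmax attention, even coarse approximation needs nearly quadratic time under the strong exponential time hypothesis (Haverbeck et al., 2026).

The closest work in aim is Scatterbrain (B. Chen et al., 2021). It relates entropy to the quality of sparse and low-rank approximations, both empirically and in a generative cluster model. To our knowledge, no such relation was known for arbitrary point sets.

Our proof uses stochastic localization (Eldan, 2013). Decomposing a measure at small entropy cost is the theme of Eldan (2020). Removing a positive semidefinite (PSD) interaction through a Gaussian observation appears in Bauerschmidt and Bodineau (2019) and Eldan et al. (2022). Hermite expansions around several centers go back to the fast Gauss transform (Greengard and Strain, 1991). The new step is to bound both the number of centers and the degree of the expansions by the diffuseness of the entries.

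## 3 Preliminaries and notations

### 3.1 Revisiting the symmetrized matrix

Let $\kappa(q,k)=e^{-\|q-k\|^2/2}$. For queries $Q$ and keys $K$ in $\mathbb R^p$, kernelized attention outputs $CV$, where $C=\kappa(Q/p^{1/4},K/p^{1/4})$. Skyformer's lift is
$$\bar C=\begin{pmatrix}C_Q&C\\ C^T&C_K\end{pmatrix},$$
where $C_Q$ and $C_K$ are the kernel matrices of the queries and of the keys.

**Definition 1 (Gaussian matrix).** An $n\times n$ matrix $G$ is a *Gaussian matrix* in dimension $p$ if
$$G_{ij}=a_ia_j\exp(-\|x_i-x_j\|^2/4)$$
for some $x_1,\dots,x_n\in\mathbb R^p$ and $a_1,\dots,a_n>0$.

Any bandwidth can be absorbed into the points.

**Lemma 1.** The lift $\bar C$, the matrix $\exp(QQ^T/\sqrt p)$ with entrywise exponential, and every positive entrywise power of a Gaussian matrix are Gaussian matrices. So are, in dimension $n$, the kernel matrices of $e^{-\|x-y\|_1}$, of $e^{-\|x-y\|^\gamma}$ for $0<\gamma\le2$, and of $(1+\|x-y\|^2)^{-t}$ for $t>0$.

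*Proof.* The first three claims follow by rescaling the points and changing the weights. In each remaining case, minus the logarithm of the kernel is of negative type. On $n$ points it is therefore a squared Euclidean distance in $\mathbb R^n$ (Schoenberg, 1938). ∎

Logarithms are natural, and $C_0,C_1,\dots$ are absolute constants. We write
$$\Lambda=\min\Big\{p,\ \log\frac{\operatorname{tr}G}{\|G\|_F}\Big\}.$$
Then $0\le\Lambda\le\frac12\log n$. For $0<\lambda\le\|G\|$, the statistical dimension $d_{stat}=\operatorname{tr}G(G+\lambda I)^{-1}$ is at least $\operatorname{tr}G/(2\|G\|)$. Hence also $\Lambda\le\log(2d_{stat})$.

### 3.2 Approximation evaluation

We measure error in Frobenius norm. If the entries of $V$ are independent with mean zero and equal variance, this is the root mean square error of the output, up to scale.

**Definition 2 (Spectral tail and spike mass).** Let $G_r$ be a truncated singular value decomposition of rank at most $r$. Put
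$$\operatorname{tail}(r)=\frac{\|G-G_r\|_F^2}{\|G\|_F^2},\qquad \pi_{ij}=\frac{G_{ij}^2}{\|G\|_F^2},\qquad \mu_i=\sum_j\pi_{ij}.$$
For a positive probability vector $\nu$ and $b\ge0$, put
$$\operatorname{spike}_\nu(b)=\sum_{(i,j):\ \pi_{ij}>e^b\nu_i\nu_j}\pi_{ij}.$$
We drop the subscript when $\nu=\mu$, and write $\mathcal S_b=\{(i,j):\pi_{ij}>e^b\mu_i\mu_j\}$. The entries outside $\mathcal S_b$ are the $b$-diffuse ones.

Each row or column of $\mathcal S_b$ has $\mu$-measure at most $e^{-b}$, because
$$\sum_{i:(i,j)\in\mathcal S_b}\mu_i\le e^{-b}\sum_i\frac{\pi_{ij}}{\mu_j}=e^{-b}.\tag{1}$$

## 4 Method

### 4.1 Expanding around few centers

For $z\in\mathbb R^p$ define
$$T_z(i,j)=\langle x_i-z,\ x_j-z\rangle .$$
Up to a row factor and a column factor, $G_{ij}$ equals $e^{T_z(i,j)/2}$. A Taylor expansion around $z$ is therefore accurate wherever $|T_z|$ is small. This does not require $x_i$ or $x_j$ to be near $z$, since $T_z$ vanishes whenever they form a right angle at $z$.

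The central claim is that $e^{O(\beta)}$ centers give $T_z=O(\beta)$ for almost all of the diffuse mass. To find them, we draw a pair from $\pi$ and observe $x_i+x_j$ through Brownian noise. An exact martingale identity extracts a good center from a short stretch of the observation. A reflection inequality, which needs symmetry, forces the centers from two stretches to agree. Hypercontractivity then shows that each such center has probability $e^{-O(\beta)}$ under one fixed law, so few of them can be far apart.

Different entries of one row may use different centers. We combine the expansions in feature space, where the choice of center becomes a partition of $\mathbb R^p$.

### 4.2 Error analysis

The main result is proved in Appendix B. The other results of this section are proved in Appendix C.

**Theorem 2.** Let $G$ be a Gaussian matrix and $\nu$ a positive probability vector. Let $b\ge0$, $0<\varepsilon\le\frac12$ and $\beta=b+\log(1/\varepsilon)$. If
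$$\log r\ \ge\ C_0\,\beta\log(2+\Lambda/\beta),$$
then
$$\operatorname{tail}(r)\le\operatorname{spike}_\nu(b)+\varepsilon .$$

For comparison, the trace alone gives $\operatorname{tail}(r)\le(\operatorname{tr}G/\|G\|_F)^2/r$. For fixed $\beta$, Theorem 2 replaces a polynomial in this ratio by a polynomial in its logarithm.

The converse needs no Gaussian structure. Let $G_{\mathcal S}$ denote $G$ with the entries outside $\mathcal S$ set to zero.

**Proposition 3.** For every symmetric matrix $G$ without zero rows, every $r\ge1$ and every $b\ge0$,
$$\frac{\|G-G_r-G_{\mathcal S_b}\|_F^2}{\|G\|_F^2}\le\operatorname{tail}(r)-\operatorname{spike}(b)+2\sqrt{re^{-b}} .$$
In particular, $\operatorname{tail}(r)\ge\operatorname{spike}\big(\log r+2\log(2/\varepsilon)\big)-\varepsilon$ for $0<\varepsilon\le1$.

If $\beta=o(\log n)$, then $\beta\log(2+\beta^{-1}\log n)=o(\log n)$. Taking $\varepsilon=1/\log n$ in both results gives an exact criterion.

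**Corollary 4.** For any sequence of Gaussian matrices of size $n\to\infty$, the following are equivalent:

1. $\operatorname{tail}(r_n)\to0$ for some $r_n=n^{o(1)}$.
2. $\operatorname{spike}(b_n)\to0$ for some $b_n=o(\log n)$.

When the spikes carry substantial mass, they account for what the low-rank part misses.

**Corollary 5 (Sparse plus low rank).** Let $G$ be a Gaussian matrix, $b_0\ge0$ and $0<\varepsilon\le\frac12$. There are an integer $r$ with
$$b_0\le\log r\le\big(b_0+\log(1/\varepsilon)\big)\big(C_1\log(2+\Lambda)\big)^{\lceil1/\varepsilon\rceil}$$
and a set $\mathcal S$ of entries, of $\mu$-measure at most $1/r$ in every row, such that
$$\|G-G_r-G_{\mathcal S}\|_F^2\le3\varepsilon\|G\|_F^2 .$$

For fixed $b_0$ and $\varepsilon$, this rank is $\exp((\log\log n)^{O(1)})$.

### 4.3 Consequences for attention

Applying Theorem 2 to $\bar C$ and keeping the upper right block approximates $C$, with error measured against $\|\bar C\|_F$. One can also use the keys alone.

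**Corollary 6.** Let $r$ be as in Theorem 2 for $G=C_K$, and let $\Pi$ project onto the top $r$ eigenvectors of $C_K$. For every set of queries,
$$\|C-C\Pi\|_F^2\le\sqrt{\operatorname{spike}_\nu(b)+\varepsilon}\;\|C_Q\|_F\|C_K\|_F .$$

Next consider row-normalized attention $P=D^{-1}S$, where $S$ is a Gaussian matrix and $D=\operatorname{diag}(S\mathbf 1)$. By Lemma 1, this includes softmax attention with $Q=K$ at any temperature. Weight the rows by $w_i=D_{ii}/\operatorname{tr}D$, and put
$$\mathcal I=\sum_iw_i\,\mathrm{KL}(P_i\,\|\,w).$$
If $S$ is doubly stochastic, the weights are uniform and $\mathcal I$ is $\log n$ minus the average row entropy.

**Corollary 7 (Entropy determines rank).** Let $0<\varepsilon\le\frac12$ and $\gamma=(\mathcal I+1)/\varepsilon^2$. Let $\rho$ be the least rank of a matrix $\tilde P$ with $\sum_iw_i\|P_i-\tilde P_i\|_1\le\varepsilon$. Then
$$\mathcal I-\varepsilon\log n-3\ \le\ \log\rho\ \le\ C_2\,\gamma\log(2+\gamma^{-1}\log n).$$
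Consequently, rank $n^{o(1)}$ achieves weighted error $o(1)$ if and only if $\mathcal I=o(\log n)$.

### 4.4 Implementation

The centers are needed only in the analysis. For uniform $\nu$, clipping and uniform sampling suffice.

**Theorem 8.** Let $G$ be a Gaussian matrix, $R\ge1$ and $0<\varepsilon\le\frac12$. Suppose that the entries with $G_{ij}^2>R\|G\|_F^2/n^2$ carry at most an $\varepsilon$ fraction of $\|G\|_F^2$. Put $\beta=\log(R/\varepsilon)$.

Given $R$, $\varepsilon$ and entry access to $G$, a randomized algorithm returns a factored matrix $\tilde G$ such that, with probability at least $2/3$,
$$\|G-\tilde G\|_F\le12\sqrt\varepsilon\,\|G\|_F .$$
It uses $n\exp\big(O(\beta\log(2+\beta^{-1}\log n))\big)$ entry evaluations and arithmetic operations. The same bound covers multiplying $\tilde G$ by a vector.

This cost is $n\operatorname{polylog}n$ for fixed $R/\varepsilon$, and $n^{1+o(1)}$ whenever $R/\varepsilon=n^{o(1)}$.

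## 5 Sharpness Results

**The exponent is optimal.** Let $16\le k\le p/4$ and $q=k/p$. The vertices of a scaled cube give the Gaussian matrix
$$G=\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}^{\otimes p},\qquad\text{where } 0<\theta<1\text{ and }\frac{(1-\theta)^2}{2(1+\theta^2)}=q .$$
Here $\mu$ is uniform, and
$$\sum_{i,j}\frac{\pi_{ij}^2}{\mu_i\mu_j}=\big(1+4q(1-q)\big)^p\le e^{4k}.$$
Markov's inequality gives $\operatorname{spike}(5k)\le e^{-k}$.

The normalized squared eigenvalues are $q^{|J|}(1-q)^{p-|J|}$ for $J\subseteq[p]$. Those with $|J|\le k/2$ sum to at most $e^{-k/8}<1/4$, by the Chernoff bound. Each of the others is at most $q^{k/2}$. Therefore
$$\operatorname{tail}(r)\ge\tfrac12\qquad\text{for }r\le\tfrac14(p/k)^{k/2}.$$
Since $\Lambda\le p=\log_2n$, this matches the exponent in Theorem 2 up to a constant factor.

**Symmetry is needed.** Let $d=2h$ be a positive multiple of $8$. For $x,y\in\{\pm1\}^d$, take the queries $t\,x\otimes x$ and the keys $-t\,y\otimes y$. Then $n=2^d$, the dimension is $d^2$, and the matrix of $\kappa$ is proportional to
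$$C_{xy}=e^{-t^2\langle x,y\rangle^2}.$$
Write $u_j=4^{-j}\binom{2j}{j}$, so that $u_j\ge1/(2\sqrt j)$ for $j\ge1$. All entries are at most $1$, and a fraction $u_h\ge1/d$ of them equal $1$. So every entry satisfies $C_{xy}^2\le d\,\|C\|_F^2/n^2$. All rows and columns have equal norms, so there are no spikes at level $b=\log d$.

As $t\to\infty$, the matrix tends to the indicator of $\langle x,y\rangle=0$. On a parity character of degree $2j$, this limit has eigenvalue
$$(-1)^j\binom dh\binom hj\Big/\binom d{2j}.$$
To see this, average over all characters of that degree and take the coefficient of $z^{2j}$ in $(1-z^2)^h$. Degree $2j$ therefore carries the fraction
$$2^{-d}\binom dh\binom hj^2\Big/\binom d{2j}=u_ju_{h-j}$$
of the squared Frobenius norm.

For $h/4\le j\le3h/4$, each of these fractions is at least $1/(2h)$, so together they are at least $1/4$. Each eigenvalue in this range carries at most $1/\binom d{d/4}\le n^{-1/2}$. For large $t$ we conclude that
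$$\operatorname{tail}(r)\ge\tfrac18\qquad\text{for }r\le\sqrt n/16 .$$
What this example lacks is a common point set for rows and columns. Squaring an inner product in this way is standard (Williams, 2018), and Hunter et al. (2024) use a similar zero pattern in a different counterexample.

**Being PSD and nonnegative is not enough.** Let $q\ge5$ be prime. Index rows and columns by the $n=q^4$ polynomials of degree at most three over $\mathbb F_q$. Let $G_{fg}$ count the points where $f$ and $g$ agree. This is the Gram matrix of the indicator vectors of their graphs.

By four-wise independence, a random entry has second moment $2-1/q$ and fourth moment at most $15$. Hence $\operatorname{spike}(b)\le15e^{-b}$. By pairwise independence, the nonzero eigenvalues are $n$, once, and $n/q$, with multiplicity $q(q-1)$. Thus $\operatorname{tail}(r)\ge1/4$ for $r\le\sqrt n/4$.

**Limitations.** We do not obtain almost-linear time for all inputs, since Theorem 8 requires diffuseness. For distinct queries and keys, our errors are relative to the symmetric blocks, which can be much larger than $C$. The second example shows that some such loss is unavoidable. For short sequences in high dimension, the diagonal of the lift may carry most of its squared mass, and then the lift itself has high numerical rank. The constants are large, and we make no empirical claims.

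## 6 Conclusions and future work

For symmetric Gaussian kernel matrices, the sizes of the entries determine the Frobenius tail of the spectrum, up to a factor $O(\log\log n)$ in the logarithm of the rank. Training can move the tokens and enlarge their norms, but it can raise the numerical rank of the lift from subpolynomial to polynomial only by creating peaks. This gives a new reason for symmetrization, because the same statement is false for the off-diagonal block alone.

Two questions remain open. One is whether the decomposition in Corollary 5 can be computed in almost-linear time. The other is which asymmetric attention matrices obey a similar law.

## A Useful facts

Let $g\sim N(0,I_p)$ and $e_v(g)=\exp(\langle v,g\rangle-\|v\|^2/2)$.

**Hermite expansion** (Janson, 1997). We have $\mathbb E\,e_ve_{v'}=e^{\langle v,v'\rangle}$. If $H_m$ is the orthogonal projection onto polynomials of degree at most $m$, then
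$$\mathbb E[e_v\,H_me_{v'}]=\sum_{k\le m}\langle v,v'\rangle^k/k! .\tag{2}$$

**Hypercontractivity** (Nelson, 1973). For finite sums,
$$\Big\|\sum_i\alpha_ie_{v_i/\sqrt3}\Big\|_{L^4}\le\Big\|\sum_i\alpha_ie_{v_i}\Big\|_{L^2}.\tag{3}$$

**Girsanov's theorem** (Karatzas and Shreve, 1991). Let $w$ be a Brownian motion on a finite interval and let $f$ be bounded and progressively measurable. Then $\exp(\int\langle f,dw\rangle-\frac12\int\|f\|^2ds)$ has mean one. Under the law with this density, $w-\int f\,ds$ is a Brownian motion.

## B Proof of Theorem 2

Normalize $\|G\|_F=1$. Put
$$\ell(i,j)=\log\frac{\pi_{ij}}{\nu_i\nu_j},\qquad\delta=\operatorname{spike}_\nu(b),\qquad u=\log(1/\varepsilon),\qquad\beta=b+u .$$
We prove the bound $\delta+8\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ only changes $C_0$.

### B.1 The observation process

Draw $(i,j)$ from $\pi$ and let
$$W_t=t(x_i+x_j)+B_t,\qquad0\le t\le\tfrac12,$$
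where $B$ is an independent standard Brownian motion. Let $\mathcal F_t$ be the filtration of $W$. We regard $T_z$ and $\ell$ as random variables.

By Bayes' rule, the law of the pair given $\mathcal F_t$ is proportional to
$$\pi_{ij}\exp\big(\langle x_i+x_j,W_t\rangle-t\|x_i+x_j\|^2/2\big).$$
It depends on the path only through $W_t$. Now $\pi_{ij}$ is $e^{\langle x_i,x_j\rangle}$ times a function of $i$ and the same function of $j$. So for any $\mathcal F_t$-measurable point $z$, there are $\mathcal F_t$-measurable $\alpha_i>0$ with
$$\Pr[(i,j)\mid\mathcal F_t]=\alpha_i\alpha_je^{(1-t)T_z(i,j)} .\tag{4}$$

**Lemma 9 (Reflection).** If $z$ is $\mathcal F_{1/2}$-measurable, then $\Pr[T_z<-u]\le\varepsilon$.

*Proof.* For every $k$,
$$\sum_{i,j}\alpha_i\alpha_jT_z(i,j)^k=\Big\|\sum_i\alpha_i(x_i-z)^{\otimes k}\Big\|^2\ge0 .$$
Expanding the exponentials and using (4) gives
$$\mathbb E[e^{-T_z}\mid\mathcal F_{1/2}]=\sum_{i,j}\alpha_i\alpha_je^{-T_z/2}\le\sum_{i,j}\alpha_i\alpha_je^{T_z/2}=1 .$$
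Apply Markov's inequality. ∎

Split the observation into two paths on $[0,\frac14]$:
$$W^{(1)}_s=W_s,\qquad W^{(2)}_s=W_{1/4+s}-W_{1/4}.$$
Let $\mathbb B_v$ be the law of Brownian motion with drift $v$ on this interval. Given the pair, the two paths are independent with law $\mathbb B_{x_i+x_j}$. Time integrals without limits are over $[0,\frac14]$.

**Lemma 10 (Change of measure).** If a point $z$ and a set $\mathcal E$ of paths are determined by $\mathcal F_{1/4}$, then
$$\mathbb E\big[e^{-T_z/2}\,\mathbf 1\{W^{(2)}\in\mathcal E\}\mid\mathcal F_{1/4}\big]\le\mathbb B_{2z}(\mathcal E)^{1/2}.$$

*Proof.* Put $v_i=x_i-z$. Under $\mathbb B_{2z}$, the vector $g=2w_{1/4}-z$ is standard Gaussian, and
$$\frac{d\mathbb B_{x_i+x_j}}{d\mathbb B_{2z}}=e_{v_i/2}(g)\,e_{v_j/2}(g)\,e^{-T_z(i,j)/4}.$$
By (4) with $t=\frac14$, the expectation in the lemma equals $\int_{\mathcal E}F^2\,d\mathbb B_{2z}$, where $F=\sum_i\alpha_ie_{v_i/2}(g)$. By (3),
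$$\|F\|_{L^4}^2\le\sum_{i,j}\alpha_i\alpha_je^{3T_z(i,j)/4}=1 .$$
Cauchy–Schwarz finishes the proof. ∎

### B.2 Extracting a center from a path

Define
$$Z(s,y)=\sum_i\nu_ie^{\langle x_i,y\rangle-s\|x_i\|^2/2}.$$
The gradient $\nabla_y\log Z$ is a weighted mean of the points, and its Jacobian is their weighted covariance. It is therefore bounded and Lipschitz in $y$. For each continuous path $w$, the equations
$$y_s=w_s-\int_0^sc_{s'}\,ds',\qquad c_s=\nabla_y\log Z(s,y_s)$$
thus have a unique solution. The process $c_s=c_s(w)$ is bounded and adapted.

By Girsanov's theorem,
$$\frac{d\mathbb L}{d\mathbb B_0}=\exp\Big(2\int\langle c_s,dw_s\rangle-2\int\|c_s\|^2ds\Big)$$
defines a probability law $\mathbb L$ on paths. Under this law, $c_s$ is the mean of the stochastic localization of $\nu$.

**Lemma 11.** For $k=1,2$, let $A_k=\int T_{c_s(W^{(k)})}\,ds$. Then $\mathbb E\,e^{A_k-\ell}=1$. In particular, $\Pr[A_k>\ell+u]\le\varepsilon$.

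*Proof.* We have $\partial_sZ+\frac12\Delta Z=0$ and $Z(0,0)=1$. Under $\mathbb B_0$, Itô's formula gives
$$\log Z(\tfrac14,y_{1/4})=\int\langle c_s,dy_s\rangle-\frac12\int\|c_s\|^2ds=\int\langle c_s,dw_s\rangle-\frac32\int\|c_s\|^2ds .$$
Expanding $T_{c_s}$, the terms $\langle x_i,x_j\rangle$ cancel in the product
$$e^{\int T_{c_s}(i,j)\,ds}\,\frac{d\mathbb B_{x_i+x_j}}{d\mathbb B_0}=e^{\langle x_i,y_{1/4}\rangle-\|x_i\|^2/8}\;e^{\langle x_j,y_{1/4}\rangle-\|x_j\|^2/8}\;e^{\int\|c_s\|^2ds}.$$
Multiply by $\pi_{ij}e^{-\ell(i,j)}=\nu_i\nu_j$ and sum over the pairs. The result is
$$Z(\tfrac14,y_{1/4})^2\,e^{\int\|c_s\|^2ds}=\frac{d\mathbb L}{d\mathbb B_0},$$
which has mean one under $\mathbb B_0$. ∎

For $z\in\mathbb R^p$, let
$$\mathcal E_z=\Big\{w:\int\|c_s(w)-z\|^2ds\le5\beta\Big\}.$$

**Lemma 12 (Packing).** There is a nonempty set $\mathcal Z$ of at most $e^{32\beta}$ points such that every $z$ with $\mathbb B_{2z}(\mathcal E_z)\ge e^{-6\beta}$ is within squared distance $80\beta$ of $\mathcal Z$.

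*Proof.* Under $\mathbb L$, the process $\tilde B=w-2\int c_s\,ds$ is a Brownian motion. Put $M=2\int\langle z-c_s,d\tilde B_s\rangle$. Its quadratic variation is $\langle M\rangle=4\int\|z-c_s\|^2ds$, and
$$\frac{d\mathbb B_{2z}}{d\mathbb L}=e^{M-\langle M\rangle/2}.$$
The square of this density is $e^{2M-2\langle M\rangle}e^{\langle M\rangle}$. The first factor has mean one under $\mathbb L$, and the second is at most $e^{20\beta}$ on $\mathcal E_z$. By Cauchy–Schwarz,
$$\mathbb B_{2z}(\mathcal E_z)^2\le e^{20\beta}\,\mathbb L(\mathcal E_z).$$
So every point in the statement has $\mathbb L(\mathcal E_z)\ge e^{-32\beta}$.

If $\mathcal E_z$ and $\mathcal E_{z'}$ intersect, the triangle inequality in $L^2[0,\frac14]$ gives $\|z-z'\|^2\le80\beta$. Among the points in the statement, take a maximal family with pairwise squared distances above $80\beta$. Its events are disjoint, so it has at most $e^{32\beta}$ members. If it is empty, take $\mathcal Z=\{0\}$. ∎

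**Lemma 13 (Few centers suffice).** There is an $\mathcal F_{1/4}$-measurable $\hat z\in\mathcal Z$ with
$$\Pr[T_{\hat z}>169\beta]\le\delta+5\varepsilon .$$

*Proof.* Let $\zeta_k=4\int c_s(W^{(k)})\,ds$ be the time average of the center along path $k$. Let $\hat z$ be a nearest point of $\mathcal Z$ to $\zeta_1$. Consider the following five conditions.

1. $A_1\le\ell+u$.
2. $A_2\le\ell+u$.
3. $T_{(\zeta_1+\zeta_2)/2}\ge-u$.
4. $T_{2\zeta_1-\hat z}\ge-u$.
5. If $T_{\zeta_1}\le4\beta$ and $W^{(2)}\in\mathcal E_{\zeta_1}$, then $\mathbb B_{2\zeta_1}(\mathcal E_{\zeta_1})\ge e^{-6\beta}$.

By Lemmas 11 and 9, each of the first four fails with probability at most $\varepsilon$. By Lemma 10, the fifth fails with probability at most $e^{2\beta}e^{-3\beta}\le\varepsilon$. Assume that all five hold and that $\ell\le b$. Then $A_1,A_2\le\beta$.

As a function of $z$, $T_z$ is $\|z\|^2$ plus an affine function. Hence
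$$T_{\zeta_k}=4A_k-4V_k,\qquad\text{where }V_k=\int\|c_s(W^{(k)})-\zeta_k\|^2ds .$$
In particular $T_{\zeta_1}\le4\beta$. For the same reason,
$$T_{(\zeta_1+\zeta_2)/2}=\tfrac12(T_{\zeta_1}+T_{\zeta_2})-\tfrac14\|\zeta_1-\zeta_2\|^2\le4\beta-V_2-\tfrac14\|\zeta_1-\zeta_2\|^2 .$$
Condition 3 now gives
$$\int\|c_s(W^{(2)})-\zeta_1\|^2ds=V_2+\tfrac14\|\zeta_1-\zeta_2\|^2\le5\beta .$$
Thus $W^{(2)}\in\mathcal E_{\zeta_1}$. By condition 5 and Lemma 12, $\|\hat z-\zeta_1\|^2\le80\beta$. Finally, condition 4 gives
$$T_{\hat z}=2T_{\zeta_1}+2\|\hat z-\zeta_1\|^2-T_{2\zeta_1-\hat z}\le8\beta+160\beta+\beta .\qquad∎$$

### B.3 Combining the expansions

Let $\psi_x\in L^2(\mathbb R^p)$ be the square root of the density of $N(x,I/2)$. Then $\psi_x\psi_y$ is $e^{-\|x-y\|^2/4}$ times the density of $N((x+y)/2,I/2)$. So $G$ is the Gram matrix of the vectors $a_i\psi_{x_i}$. It has the same nonzero eigenvalues as the PSD operator
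$$\mathcal G=\sum_ia_i^2\,\psi_{x_i}\psi_{x_i}^* .$$

From now on $w$ denotes a point of $\mathbb R^p$. The slice at $w$ of the integral kernel of $\mathcal G$ is
$$g_w=\sum_ia_i^2\psi_{x_i}(w)\,\psi_{x_i}.$$
The link with the observation process is that
$$a_i^2a_j^2\,\psi_{x_i}(w)\psi_{x_j}(w)\,\langle\psi_{x_i},\psi_{x_j}\rangle\tag{5}$$
is exactly the joint density of the pair $(i,j)$ and of $W_{1/2}$. In particular, $\|g_w\|^2$ is the density of $W_{1/2}$.

Fix the even integer $m=2\lceil116\beta\rceil$. Let $P_z$ project orthogonally onto the functions $\psi_zf$, where $f$ is a polynomial of degree at most $m$. We have
$$\frac{\psi_x(w)}{\psi_z(w)}=e^{-\|x-z\|^2/4}\,e_{(x-z)/\sqrt2}\big(\sqrt2\,(w-z)\big).$$
Therefore (2) gives
$$\langle\psi_x,P_z\psi_y\rangle=\langle\psi_x,\psi_y\rangle\,\Phi\big(\tfrac12\langle x-z,y-z\rangle\big),\qquad\Phi(s)=e^{-s}\sum_{k\le m}\frac{s^k}{k!}.\tag{6}$$
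Combining (5) and (6),
$$\|(I-P_z)g_w\|^2=\|g_w\|^2\;\mathbb E\big[1-\Phi(T_z/2)\mid W_{1/2}=w\big].\tag{7}$$

For $s\le0$ we have $1-\Phi(s)\le0$, by Taylor's theorem and because $m$ is even. For $s>0$, the value $1-\Phi(s)$ is the probability that a Poisson variable of mean $s$ exceeds $m$. This is at most $e^{(e-1)s-m}$, which is at most $\varepsilon$ when $s\le85\beta$. So for all real $s$,
$$1-\Phi(s)\le\mathbf 1\{s>85\beta\}+\varepsilon .$$

Partition $\mathbb R^p$ into sets $\Omega_z$, for $z\in\mathcal Z$, by assigning each $w$ to a minimizer of (7). The law of the pair given $\mathcal F_{1/2}$ depends only on $W_{1/2}$, so this choice is at least as good as $\hat z$. By Lemma 13,
$$\sum_{z\in\mathcal Z}\int_{\Omega_z}\|(I-P_z)g_w\|^2dw\le\mathbb E\big[1-\Phi(T_{\hat z}/2)\big]\le\delta+6\varepsilon=:\eta .\tag{8}$$

### B.4 Counting eigenvalues

We claim that for every $z$,
$$\operatorname{tr}(P_z\mathcal G)\le N:=e^m(1+\Lambda/m)^m .\tag{9}$$
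Since $\|\mathcal G\|\le1$, this trace is at most $\operatorname{rank}P_z=\binom{p+m}m\le e^m(1+p/m)^m$. This settles the case $\Lambda=p$.

Otherwise $\operatorname{tr}G=e^\Lambda$. Put $s_i=\|x_i-z\|^2/2$. Then
$$\sum_ia_i^2=e^\Lambda,\qquad\sum_ia_i^2e^{-s_i}=\langle\psi_z,\mathcal G\psi_z\rangle\le1 .$$
For $0<\theta\le1$ and $s\ge0$ we have $\Phi(s)\le\theta^{-m}e^{-(1-\theta)s}$. By (6) and Hölder's inequality,
$$\operatorname{tr}(P_z\mathcal G)=\sum_ia_i^2\Phi(s_i)\le\theta^{-m}e^{\theta\Lambda}.$$
Taking $\theta=m/(m+\Lambda)$ proves (9).

Set $\lambda=\varepsilon^2/(N|\mathcal Z|)$. Let $\mathcal H$ be the part of $\mathcal G$ with eigenvalues below $\lambda$, let $h_w$ be the slices of its kernel, and put $t^2=\operatorname{tr}\mathcal H^2$. Since $\mathcal H^2\preceq\lambda\mathcal G$,
$$\sum_{z\in\mathcal Z}\int\|P_zh_w\|^2dw=\sum_{z\in\mathcal Z}\operatorname{tr}(P_z\mathcal H^2)\le\lambda N|\mathcal Z|=\varepsilon^2 .$$
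On $\Omega_z$, split $g_w=(I-P_z)g_w+P_zg_w$. Cauchy–Schwarz, (8) and $\int\|g_w\|^2dw=1$ give
$$t^2=\int\langle h_w,g_w\rangle\,dw\le t\sqrt\eta+\varepsilon\le\frac{t^2+\eta}2+\varepsilon .$$
Hence $t^2\le\delta+8\varepsilon$.

At most $\lambda^{-2}$ eigenvalues are $\lambda$ or larger, because their squares sum to at most one. So $\operatorname{tail}(r)\le t^2$ for $r\ge\lambda^{-2}$. Since $\beta\le m\le235\beta$,
$$\log\lambda^{-2}\le4u+64\beta+2m+2m\log(1+\Lambda/m)=O\big(\beta\log(2+\Lambda/\beta)\big).\qquad∎$$

## C Proofs of the remaining results

**Proof of Proposition 3.** Normalize $\|G\|_F=1$. Write $G_r=G\Pi$, where $\Pi$ is an orthogonal projection of rank at most $r$. By Cauchy–Schwarz, $(G_r)_{ij}^2\le\mu_i\Pi_{jj}$. With (1), this gives
$$\sum_{(i,j)\in\mathcal S_b}(G_r)_{ij}^2\le re^{-b}.$$
Expanding the square,
$$\|G-G_r-G_{\mathcal S_b}\|_F^2=\operatorname{tail}(r)-\operatorname{spike}(b)+2\langle G_r,G_{\mathcal S_b}\rangle .$$
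The last term is at most $2\sqrt{re^{-b}}$. The second claim follows because the left side is nonnegative. ∎

**Proof of Corollary 5.** Starting from $b_0$, define
$$\beta_k=b_k+\log(1/\varepsilon),\qquad r_k=\big\lceil e^{C_0\beta_k\log(2+\Lambda/\beta_k)}\big\rceil,\qquad b_{k+1}=\log r_k+2\log(2/\varepsilon).$$
We may assume $C_0\ge2$. Then $b_k\le\log r_k\le b_{k+1}$, and $\beta_{k+1}\le C_1\beta_k\log(2+\Lambda)$.

The function $\operatorname{spike}$ is nonincreasing with values in $[0,1]$. So some $k<\lceil1/\varepsilon\rceil$ satisfies $\operatorname{spike}(b_k)-\operatorname{spike}(b_{k+1})\le\varepsilon$. Take $r=r_k$ and $\mathcal S=\mathcal S_{b_{k+1}}$. Theorem 2 and Proposition 3 bound the relative squared error by $3\varepsilon$, and (1) gives the sparsity. ∎

**Proof of Corollary 6.** Factor the lift so that $C=XY^T$, $C_Q=XX^T$ and $C_K=YY^T$. Then
$$\|C(I-\Pi)\|_F^2=\operatorname{tr}\big(X^TX\,Y^T(I-\Pi)Y\big)\le\|C_Q\|_F\,\|(I-\Pi)C_K(I-\Pi)\|_F .$$
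Apply Theorem 2 to the last factor. ∎

**Proof of Corollary 7.** Let $\pi=S/\operatorname{tr}D$, and let $G$ be its entrywise square root. Then $G$ is a Gaussian matrix with $\|G\|_F=1$ and $\mu=w$. With $\ell=\log(\pi_{ij}/(w_iw_j))$ we have $\mathcal I=\mathbb E_\pi\ell$. The weighted error of $\tilde P$ is the entrywise $\ell_1$ distance between $\pi$ and $\tilde\pi=\operatorname{diag}(w)\tilde P$.

*Upper bound.* Since $xe^{-x}\le1$, the negative part of $\ell$ has mean at most one. So $\operatorname{spike}(8\gamma)\le\varepsilon^2/8$ by Markov's inequality. Theorem 2, at accuracy $\varepsilon^2/8$, gives $\|G-G_r\|_F\le\varepsilon/2$ with $\log r=O(\gamma\log(2+\gamma^{-1}\log n))$. The entrywise square of $G_r$ has rank at most $r^2$. Its $\ell_1$ distance from $\pi$ is at most $\|G-G_r\|_F\|G+G_r\|_F\le\varepsilon$.

*Lower bound.* Let $\tilde\pi$ have rank $\rho$ and error at most $\varepsilon$. Replace each row $i$ of $\ell_1$ norm above $2w_i$ by zero. This increases neither the rank nor the error.

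By Auerbach's lemma, the row space has a basis of $\ell_1$-unit vectors $f_k$ whose coordinate functionals have norm one. Hence $|\tilde\pi_{ij}|\le2w_i\sum_k|f_k(j)|$. Summing over $\mathcal S_b$ and using (1),
$$\operatorname{spike}(b)\le\varepsilon+2\rho e^{-b}.$$
Also $\ell\le\log(1/w_i)$, so $\operatorname{spike}(\log n+t)\le e^{-t}$ for $t\ge0$. Therefore
$$\mathcal I\le\int_0^\infty\operatorname{spike}(b)\,db\le\varepsilon\log n+\log(2\rho)+2 .$$

This gives the "only if" part of the last claim. For the "if" part, take $\varepsilon=((\mathcal I+1)/\log n)^{1/4}$. ∎

**Proof of Theorem 8.** The algorithm clips the entries and then applies the sampling argument of Frieze et al. (2004). It is invariant under scaling, so assume $\|G\|_F=n$. Theorem 2, with uniform $\nu$ and $b=\log R$, gives $\operatorname{tail}(r)\le2\varepsilon$ for
$$r=\big\lceil\exp\big(C_0\beta\log(2+\beta^{-1}\log n)\big)\big\rceil .$$
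Put
$$s_0=\lceil10R/\varepsilon\rceil,\qquad s_1=\lceil10s_0r/\varepsilon\rceil,\qquad s_2=\lceil10s_0s_1/\varepsilon\rceil .$$
All samples below are uniform and independent.

*Clipping.* Let $\tau$ be the largest of $s_0$ sampled entries, and put $A_{ij}=\min(G_{ij},\tau)$. We have $\mathbb E\tau^2\le s_0$, and the expected fraction of entries above $\tau$ is at most $1/s_0$. So with probability at least $0.8$, both $\tau^2\le10s_0$ and that fraction is at most $\varepsilon/R$. Condition on this event.

Separating the entries whose square exceeds $R$ gives $\|G-A\|_F^2\le2\varepsilon n^2$. Hence $\|A-A_r\|_F^2\le8\varepsilon n^2$.

*Columns.* Sample columns $j_1,\dots,j_{s_1}$ of $A$, and let $U$ be an orthonormal basis of their span. For each of the top $r$ right singular vectors $v$ of $A$, the vector
$$\hat y_v=\frac n{s_1}\sum_lA_{:,j_l}\,v(j_l)$$
lies in this span. It has mean $Av$ and variance at most $n^2\tau^2/s_1$. Comparing $UU^TA$ with $\sum_v\hat y_vv^T$ gives
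$$\mathbb E\|A-UU^TA\|_F^2\le8\varepsilon n^2+\frac{rn^2\tau^2}{s_1}\le9\varepsilon n^2 .$$

*Rows.* Sample rows $i_1,\dots,i_{s_2}$ and output $\tilde G=UY$, where
$$Y=\frac n{s_2}\sum_lU_{i_l,:}^T\,A_{i_l,:}.$$
Given $U$, the matrix $Y$ has mean $U^TA$, and
$$\mathbb E\|Y-U^TA\|_F^2\le\frac n{s_2}\sum_i\|U_{i,:}\|^2\,n\tau^2\le\frac{s_1n^2\tau^2}{s_2}\le\varepsilon n^2 .$$

The two sampling errors are orthogonal, so $\mathbb E\|A-\tilde G\|_F^2\le10\varepsilon n^2$. By Markov's inequality, with overall probability at least $0.7$,
$$\|G-\tilde G\|_F\le(\sqrt2+10)\sqrt\varepsilon\,n .$$
The algorithm reads $O(ns_2)$ entries and performs $O(ns_1s_2)$ arithmetic operations. Multiplying $UY$ by a vector takes $O(ns_1)$ operations. ∎
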